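\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\GIC}{\mathsf{GIC}}
\newcommand{\GICC}{\mathsf{GICC}}
\newcommand{\MAIS}{\mathsf{MAIS}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diff}{diff}

\begin{document}
\title{Interlinked Cycle Cover on Split Messages:\\ A Characterization by Integer-Linear Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized interlinked cycle cover ($\GICC$) of Thapa, Ong and Johnson builds XOR codes for unicast index coding from sub-digraphs in which certain vertices are joined by unique paths. We characterize the rate that this scheme approaches as the messages are split into more and more sub-packets. Call a vector linear code integer-linear if one set of integer coefficients works over every abelian group. We prove that the limiting $\GICC$ rate is the infimum rate of the integer-linear codes that meet the maximum acyclic induced subgraph (MAIS) bound for the side information they use. It equals the MAIS bound of the problem itself if and only if integer-linear codes approach that bound. If dummy receivers with zero messages may also be added, the scheme approaches the best integer-linear rate on every digraph. Even without dummy receivers, the limiting rate never exceeds the fractional partial clique number or the fractional local chromatic number. This proves a split-message form of a conjecture of Thapa, Ong and Johnson, which we show to be false as stated. Finally, we construct interlinked cycles on $N$ vertices that save $\Omega(\log N/\log\log N)$ times as much as those schemes.
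\end{abstract}

\begin{IEEEkeywords}
Index coding, unicast, interlinked cycles, vector linear codes, minrank, partial clique cover.
\end{IEEEkeywords}

\section{Introduction}

In index coding \cite{birk}, one noiseless broadcast must serve several receivers, each of which already holds some of the messages. We treat the unicast setting, where every message is wanted by one receiver and the side information forms a digraph. The order of a maximum acyclic induced subgraph (MAIS) is a lower bound on the broadcast rate, and the shortest scalar linear code over a field has length equal to the minrank \cite{baryossef}.

Minrank does not tell us which configurations of side information produce the savings. Graph-based schemes try to name them. They use cliques and partial cliques \cite{birk}, cycles \cite{neely}, local colorings \cite{local}, and time sharing among these \cite{timeshare}. Partial cliques and local colorings rely on maximum distance separable (MDS) codes.

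Thapa, Ong and Johnson \cite{gicc} unified cycles and cliques in the generalized interlinked cycle ($\GIC$). Its inner vertices are joined by exactly one path for each ordered pair, and its code needs only XORs. Covering a digraph by such structures gives the $\GICC$ scheme, called ICC in the journal version \cite{icc}. That paper shows that the scheme is at least as good as partial clique cover, and as the fractional local chromatic number, on special classes of digraphs. It conjectures that the first comparison always holds. Ong \cite{ong} proved that the scheme meets the MAIS bound whenever deleting two vertices makes the digraph acyclic. Later papers enlarged the structure to reach further instances \cite{sasi,vaddi}.

This leaves open how much of linear index coding the original structure explains. There is one evident limit: with suitable signs, a $\GIC$ code works over every abelian group, so it cannot exploit the characteristic of a field. Uniqueness of paths looks like a second limit, since general linear codes depend on cancellation between different paths. We show that message splitting removes this second limit.

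\subsection{Our Contributions}

We apply the unmodified $\GICC$ scheme to the digraph of sub-packets, and write $\ell^*$ for its limiting rate. One structure may now contain many sub-packets of the same message, which the time sharing of \cite{icc} does not allow.

We first characterize $\ell^*$ as the infimum rate of the integer-linear codes that meet the MAIS bound for the side information they use (Theorem~\ref{th:char}). We deduce that $\ell^*$ equals the MAIS bound exactly when integer-linear codes approach it (Theorem~\ref{th:mais}). If dummy receivers are also allowed, the scheme approaches the best integer-linear rate of every digraph (Theorem~\ref{th:dummy}).

We then prove, without dummy receivers, that $\ell^*$ is at most the fractional partial clique number and the fractional local chromatic number (Theorem~\ref{th:mds}). Without splitting, the conjecture of \cite{icc} fails on six vertices. We also show that interlinked cycles can save an unbounded factor more than these schemes (Theorem~\ref{th:girth}).

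Our main construction turns partitions of a cube into partitions of pairs into rectangles. This device comes from work on biclique partitions \cite{huang,shigeta}. Here it is used to remove cancellation from a linear code. The number of sub-packets required is very large, so the results are structural and do not give efficient algorithms.

\section{Definitions}

A problem with $N$ receivers is a loopless digraph $D$. Receiver $v$ wants $x_v$ and knows $x_u$ for each $u$ in its out-neighborhood $N^+(v)$. A \emph{clique} is a set of receivers that all know one another's messages. We write $\beta(D)$ for the optimal broadcast rate over all message lengths and all codes, so $\MAIS(D)\le\beta(D)$ \cite{baryossef}. The sub-digraph induced by $X$ is $D|_X$, and $[m]=\{1,\dots,m\}$.

\begin{definition}[Route]
Partition the vertices into a set $I$ of \emph{inner} vertices and a set $R$ inducing an acyclic sub-digraph. A \emph{route} is a walk of positive length with both ends in $I$ and all internal vertices in $R$.
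\end{definition}

Routes are the P-paths and I-cycles of \cite{gicc}. Since $R$ is acyclic, a route repeats no arc.

\begin{definition}[$\GIC$ and $\GICC$]
A $K$-$\GIC$ is a digraph with such a partition, where $|I|=K\ge1$, that has exactly one route from $i$ to $j$ for all distinct $i,j\in I$ and no route from a vertex to itself. Its code has length $|R|+1$, and so saves $K-1$ transmissions. The length $\ell_{\GICC}(D)$ is $N$ minus the largest total saving of vertex-disjoint $\GIC$ sub-digraphs of $D$.
\end{definition}

Acyclicity of $R$ is part of the corrected definition in \cite{icc}. In \cite{gicc}, a $\GIC$ must also be a union of trees rooted at the inner vertices. This does not affect the code length. We may discard the arcs and non-inner vertices that lie on no route, and send those messages uncoded. The routes from each inner vertex then form a tree, because two ways of reaching a vertex of $R$ would extend to two routes with the same ends.

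\begin{definition}[Splitting]
The digraph $D[T]$ has vertex set $V(D)\times[T]$, with an arc $(u,a)\to(v,b)$ whenever $u\to v$ in $D$. It describes the same problem with each message split into $T$ sub-packets. Put
\[
\ell^*(D)=\inf_T\frac{\ell_{\GICC}(D[T])}{T},\qquad \sigma(D)=N-\ell^*(D).
\]
\end{definition}

The numerator is subadditive in $T$, so the infimum is a limit. If $H_1,\dots,H_k$ are vertex-disjoint sub-digraphs of $D[T]$, then the $H_h[T']$ are vertex-disjoint in $D[TT']$. Letting $T'\to\infty$ gives
\begin{equation}\label{eq:pack}
T\sigma(D)\ge\sum_h\sigma(H_h).
\end{equation}

\begin{definition}[Integer-linear rate]
An integer matrix $M$ \emph{fits} $D$ if its diagonal entries are $1$ and $M_{uv}=0$ whenever $u\ne v$ and $u\to v$ is not an arc. Let $\mr(D)$ be the least rank over $\mathbb Q$ of such a matrix, and put
\[
\lambda(D)=\inf_T\frac{\mr(D[T])}{T}.
\]
We call $D$ \emph{tight} if $\mr(D)=\MAIS(D)$.
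\end{definition}

An integer matrix of rank $r$ factors as $M=UG$ over $\mathbb Z$, where the $r$ rows of $G$ are a basis of its row lattice. If $M$ fits $D$, then broadcasting $Gx$ lets receiver $v$ compute $(Mx)_v$ and hence $x_v$. This works over every abelian group. Conversely, integer encoding and decoding coefficients that work over every abelian group give a fitting matrix. We call these codes \emph{integer-linear}.

\section{Tight Digraphs and Code Construction}

\subsection{Description of a tight digraph}

Fix a partition $(I,R)$ with $R$ acyclic, and give the arcs integer weights $w$. The \emph{route matrix} $W$ is indexed by $I\times I$. Its entry $W_{ij}$ is the sum, over all routes from $i$ to $j$, of the product of the arc weights. The next lemma is a form of the known link between index codes and acyclic network codes (see \cite{gadouleau}).

\begin{lemma}\label{lem:schur}
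Let $M$ have unit diagonal, and for each arc $u\to v$ put $M_{uv}=w_{uv}$ if $u\in I$ and $M_{uv}=-w_{uv}$ if $u\in R$. Let the other entries be zero. Every matrix fitting $D$ arises in this way, and
\begin{equation}\label{eq:schur}
\rank M=|R|+\rank(\Id+W).
\end{equation}
Moreover:
\begin{enumerate}
\item $D$ is tight if and only if $W=-\Id$ for some partition and weights. In that case $\MAIS(D)=|R|$.
\item Every $\GIC$ is tight, with MAIS of order $|R|+1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The block $w_{RR}$ is nilpotent. Hence $M_{RR}=\Id-w_{RR}$ is invertible, and its Schur complement is
\[
\Id+w_{II}+w_{IR}\Big(\sum_{h\ge0}w_{RR}^h\Big)w_{RI}=\Id+W.
\]
This proves \eqref{eq:schur}. Taking $R$ to be a largest acyclic set shows that $\mr(D)\ge\MAIS(D)$, and that equality forces $W=-\Id$ for an optimal $M$. Conversely, $W=-\Id$ gives $\mr(D)\le|R|\le\MAIS(D)$.

In a $\GIC$ with unit weights, $\Id+W$ is the all-ones matrix, so $\rank M=|R|+1$. Also, $R$ together with one inner vertex is acyclic.
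\end{IEEEproof}

Disjoint unions of tight digraphs are tight. It follows that
\begin{equation}\label{eq:chain}
\MAIS(D)\le\beta(D)\le\lambda(D)\le\ell^*(D)\le\ell_{\GICC}(D).
\end{equation}

\subsection{Construction of a $\GIC$ from a tight digraph}\label{sec:construct}

The adjacency matrix of a large clique differs from $-\Id$ by a matrix of rank one. It can therefore play the role of the weight $-1$, at the cost of a correction that involves few sub-packets. We need two tools to make all corrections while keeping the routes unique.

\begin{lemma}\label{lem:cube}
Let $d_0\ge2$, and let $\mathcal F$ be a family of subsets of $[d_0]$ with $k$ members of even size and $k$ of odd size. If $d\ge d_0+k+1$, then the subsets of $[d]$ outside $\mathcal F$ can be partitioned into pairs $\{S,S\cup\{s\}\}$ with $s\notin S$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:cube}.
\end{IEEEproof}

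The second tool is a \emph{relay}. Let $i$ and $j$, possibly equal, lie in one strong component with at least two vertices. Follow a cycle through $i$ and then a path from $i$ to $j$. For each internal position of this walk, take a new sub-packet of the message at that position. Join these sub-packets into a path, and declare them non-inner. Given sets $P$ and $Q$ of inner sub-packets of $i$ and $j$, add all arcs from $P$ to the first vertex of this path, and from its last vertex to $Q$.

All these arcs exist in the split digraph, and the non-inner vertices remain acyclic. The relay creates exactly one new route for each pair in $P\times Q$, and no other route. It uses at most two new sub-packets of each message.

\begin{proposition}\label{prop:main}
If $H$ is tight, then $\ell^*(H)=\MAIS(H)$.
\end{proposition}

\begin{IEEEproof}
Choose $(I,R)$ and $w$ with $W=-\Id$. By \eqref{eq:chain}, it suffices to show $\sigma(H)\ge|I|$. A route between vertices of one strong component stays in that component. By \eqref{eq:pack}, we may therefore assume that $H$ is strongly connected and $I\ne\emptyset$. Since $W_{ii}\ne0$, it has at least two vertices.

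\emph{Step 1: Replace weights by tags.} Give each arc $e$ exactly $|w_e|$ \emph{tags}. A tag is a subset of $[d_0]$, of size one if $w_e<0$ and of size two if $w_e>0$. Take $d_0\ge2$ large enough for all tags of all arcs to be pairwise disjoint. Then
\[
\sum_{\tau\text{ a tag of }e}(-1)^{|\tau|}=w_e.
\]
A \emph{tagged route} is a route with one tag chosen on each arc. Its \emph{signature} is the union of these tags. The signature is nonempty. It determines the tags used, and hence the tagged route.

Let $\mathcal F_{ij}$ be the set of signatures of tagged routes from $i$ to $j$. Expanding the products in $W_{ij}$ gives
\[
\sum_{S\in\mathcal F_{ij}}(-1)^{|S|}=W_{ij}.
\]
Put $\mathcal F'_{ii}=\mathcal F_{ii}\cup\{\emptyset\}$, and $\mathcal F'_{ij}=\mathcal F_{ij}$ for $i\ne j$. Since $W=-\Id$, each $\mathcal F'_{ij}$ has equally many even and odd members. Fix $d$ large enough for Lemma~\ref{lem:cube} to apply to all of them.

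\emph{Step 2: Lift the arcs.} Let $m\ge2$, and index the sub-packets of each message by $[m]^d$. Write $\diff(a,b)$ for the set of coordinates where $a$ and $b$ differ. Keep the arc $(u,a)\to(v,b)$ exactly when $\diff(a,b)$ is a tag of $u\to v$. The inner vertices are $I\times[m]^d$. The other vertices form an acyclic set, because $R$ is acyclic.

A route in this digraph projects to a tagged route of $H$. Along it, each coordinate of the signature changes once, and no other coordinate changes. Its internal vertices are thus determined by its ends and the tagged route. Hence there is exactly one route from $(i,a)$ to $(j,b)$ if $\diff(a,b)\in\mathcal F_{ij}$, and none otherwise. In particular, no route is closed.

\emph{Step 3: Supply the missing routes.} The pairs of distinct inner vertices that lack a route are exactly those with $\diff(a,b)\notin\mathcal F'_{ij}$. For each $(i,j)$, pair up these difference sets by Lemma~\ref{lem:cube}.

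Consider a pair $\{S,S\cup\{s\}\}$, and let $a_{-s}$ denote $a$ without coordinate $s$. Then $\diff(a,b)$ belongs to this pair if and only if $\diff(a_{-s},b_{-s})=S$. These $(a,b)$ are partitioned into the $m^{d-1}$ rectangles
\[
\{a:a_{-s}=z\}\times\{b:\diff(z,b_{-s})=S\},
\]
one for each value of $z$. Add a relay from $i$ to $j$ for each rectangle. Every missing pair receives exactly one route, and no other pair receives any.

The result is a $\GIC$ with $|I|m^d$ inner vertices. There are at most $|I|^22^{d-1}m^{d-1}$ relays, so it is a sub-digraph of $H[T]$ for $T=m^d+|I|^22^dm^{d-1}$. Thus
\[
\sigma(H)\ge\frac{|I|m^d-1}{m^d+|I|^22^dm^{d-1}},
\]
which tends to $|I|$ as $m\to\infty$.
\end{IEEEproof}

\section{Results}

\subsection{The limiting $\GICC$ rate is determined by tight sub-digraphs}

\begin{theorem}\label{th:char}
For every digraph $D$,
\[
\ell^*(D)=\inf\frac{\MAIS(H)}{T},
\]
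where the infimum is over all $T$ and all tight spanning sub-digraphs $H$ of $D[T]$.
\end{theorem}

\begin{IEEEproof}
For such an $H$, Proposition~\ref{prop:main} and \eqref{eq:pack} give $T\sigma(D)\ge NT-\MAIS(H)$. Hence $\ell^*(D)\le\MAIS(H)/T$.

Conversely, take an optimal family of disjoint $\GIC$s in $D[T]$, and add the remaining vertices as isolated vertices. By Lemma~\ref{lem:schur}, this spanning sub-digraph is tight, and its MAIS has order $\ell_{\GICC}(D[T])$.
\end{IEEEproof}

\begin{remark}
Consider any scheme that covers a digraph by structures, each with an integer-linear code meeting its own MAIS bound. By Theorem~\ref{th:char}, no such scheme can improve on $\ell^*$, however the structures are defined.
\end{remark}

\subsection{The $\GICC$ scheme approaches the MAIS bound whenever integer-linear codes do}

\begin{theorem}\label{th:mais}
Let $k=N-\MAIS(D)$. Then
\[
\ell^*(D)-\MAIS(D)\le2k^3\big(\lambda(D)-\MAIS(D)\big).
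\]
Consequently, $\ell^*(D)=\MAIS(D)$ if and only if $\lambda(D)=\MAIS(D)$. In that case $\ell^*(D)=\beta(D)$.
\end{theorem}

\begin{IEEEproof}
Let $R_0$ be a largest acyclic set of $D$, and let $I_0$ be its complement. Every vertex of $I_0$ lies on a cycle. Fix $T$, and write $\mr(D[T])=T|R_0|+r$. Apply Lemma~\ref{lem:schur} to $D[T]$ with $I=I_0\times[T]$. This gives weights for which $\Id+W$ has rank $r$. View $\Id+W$ as an array of $T\times T$ blocks indexed by $I_0\times I_0$.

Delete all arcs that correspond to arcs between different strong components of $D$. Block $(i,j)$ is unchanged if $i$ and $j$ are in the same component, and becomes zero otherwise. Each remaining block is a sum of at most $r$ matrices $pq^{\top}$ with integer vectors $p,q$.

For each such term, add a relay from the $T$ original sub-packets of $i$ to those of $j$. Put weights $-p_a$ on its entering arcs, $q_b$ on its leaving arcs, and $1$ on its internal arcs. This subtracts $pq^{\top}$ from the block. After all relays are added, the route matrix is $-\Id$.

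We have obtained a tight sub-digraph of $D[T+2k^2r]$ with $kT$ inner vertices. By Proposition~\ref{prop:main} and \eqref{eq:pack},
\[
\sigma(D)\ge\frac{kT}{T+2k^2r}\ge k-\frac{2k^3r}{T}.
\]
The infimum of $r/T$ is $\lambda(D)-\MAIS(D)$, which proves the inequality. The rest follows from \eqref{eq:chain}.
\end{IEEEproof}

\subsection{With dummy receivers, the $\GICC$ scheme approaches every integer-linear rate}

Let $D^{+r}$ be obtained from $D$ by adding $r$ pairwise nonadjacent \emph{dummy} vertices, each joined in both directions to every vertex of $D$. A code for $D^{+r}$ is also a code for $D$. Indeed, we may set the dummy messages to zero, so that every real receiver knows them, and ignore the dummy receivers.

\begin{theorem}\label{th:dummy}
For every digraph $D$,
\[
\inf_{T\ge1,\ r\ge0}\frac{\ell_{\GICC}(D[T]^{+r})}{T}=\lambda(D).
\]
\end{theorem}

\begin{IEEEproof}
A matrix fitting $D[T]^{+r}$ has a principal submatrix fitting $D[T]$. By Lemma~\ref{lem:schur}, this gives $\ell_{\GICC}(D[T]^{+r})\ge\mr(D[T])$.

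Conversely, let $M=UG$ fit $D[T]$, with inner dimension $r=\mr(D[T])$. In $H=D[T]^{+r}$, let $R$ be the set of dummy vertices. Use the entries of $M-\Id$ as weights on the original arcs, those of $-U$ on the arcs into $R$, and those of $G$ on the arcs out of $R$. Then
\[
W=(M-\Id)-UG=-\Id.
\]
So $H$ is tight, and $\ell^*(H)=r$ by Proposition~\ref{prop:main}. Since $H[T']=D[TT']^{+rT'}$, the infimum is at most $r/T$.
\end{IEEEproof}

\begin{remark}
We do not know whether dummy receivers are ever needed, that is, whether $\ell^*(D)>\lambda(D)$ for some $D$. Even with them the scheme is not always optimal, since nonlinear codes can beat all vector linear codes \cite{blasiak}.
\end{remark}

\section{Comparison with Existing Techniques}

\subsection{On split messages, the $\GICC$ scheme is asymptotically at least as good as partial cliques and local colorings}

Let $\mathcal C$ be a partition of a digraph $H$ into cliques. For nonempty $X\subseteq V(H)$, put
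\[
f(X)=\max_{v\in X}\big|\{C\in\mathcal C:C\cap X\not\subseteq N^+(v)\}\big|.
\]
An MDS code applied to the clique sums serves $H$ with $f(V(H))$ symbols. The minimum over $\mathcal C$, denoted by $\ell_{\mathsf{LC}}(H)$, is the local chromatic number of the complement of $H$ \cite{local}. The partition into single vertices gives the partial clique length, which is $|V(H)|$ minus the minimum out-degree. Define
\[
\ell_{\MDS}(D)=\inf\frac1T\sum_h\ell_{\mathsf{LC}}\big(D[T]|_{X_h}\big),
\]
over all $T$ and all partitions $\{X_h\}$ of the vertices of $D[T]$.

A fractional cover or coloring with rational weights becomes an integral one on a suitable $D[T]$. Thus $\ell_{\MDS}$ is at most the rates of clique cover, cycle cover, partial clique cover and local coloring, including their fractional versions.

\begin{theorem}\label{th:mds}
For every digraph $D$, $\ell^*(D)\le\ell_{\MDS}(D)$.
\end{theorem}

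A partial clique need not be tight, so Theorem~\ref{th:char} does not apply directly. We show that either time sharing among smaller sub-digraphs is enough, or there are vertex weights from which tight sub-digraphs can be built. We write $c(X)=\sum_{v\in X}c(v)$.

\begin{proposition}\label{prop:flow}
Let $V=V(H)$. Suppose that $c:V\to\mathbb Q_{\ge0}$ satisfies $c(V)=f(V)$, and $c(X)\le f(X)$ for every nonempty $X\subseteq V$. Then $\ell^*(H)\le f(V)$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:flow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mds}]
By \eqref{eq:pack}, it suffices to prove $\ell^*(H)\le f(V)$ for every $H$ and $\mathcal C$. We use induction on $|V|$, the case $|V|=1$ being clear. Thus $\ell^*(H|_X)\le f(X)$ for all nonempty proper subsets $X$. Over these subsets, consider the linear program
\[
\mu=\min\Big\{\sum_Xp_Xf(X):p\ge0,\ \sum_{X\ni v}p_X\ge1\ \ \forall v\Big\}.
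\]
Since $f$ is monotone, we can shrink sets to obtain a rational optimum that covers each vertex with total weight exactly one. If $T$ is a common denominator, then $H[T]$ is partitioned into $Tp_X$ copies of each $H|_X$. So $\ell^*(H)\le\mu$ by \eqref{eq:pack}, and we are done if $\mu\le f(V)$.

Otherwise, duality gives a rational $c\ge0$ with $c(V)=\mu>f(V)$ and $c(X)\le f(X)$ for all nonempty proper $X$. Scale $c$ down until $c(V)=f(V)$, and apply Proposition~\ref{prop:flow}.
\end{IEEEproof}

\subsection{Splitting is necessary}

The first example below refutes the conjecture of \cite{icc} in its original form.

\begin{proposition}
\begin{enumerate}
\item There is a digraph on six vertices with partial clique number $2$ and $\ell_{\GICC}\ge3$.
\item There are digraphs with $\ell^*\le2$ and arbitrarily large $\ell_{\GICC}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Take the vertex set $\mathbb Z_3\times\{1,2\}$. Receiver $(a,h)$ knows every other message except that of $(a+1,h)$. All out-degrees are four, so the partial clique length is two.

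A $\GICC$ code of length at most two would come from at most two cliques, or from one spanning $\GIC$ with a single non-inner vertex $z$. The first is impossible, as no clique contains two vertices with the same $h$. In the second case, all of $\mathbb Z_3\times\{h\}$ is inner for some $h$. For every $a$, the route from $(a,h)$ to $(a+1,h)$ must pass through $z$. This gives the closed route $(a,h)\to z\to(a,h)$, a contradiction.

2) We use the complement of the shift digraph. The receivers are the pairs $(a,b)$ with $1\le a<b\le n$, and $(a,b)$ knows every other message except those of the form $(b,c)$. Grouping by the first entry gives cliques with $f\le2$, so $\ell^*\le2$ by Theorem~\ref{th:mds}.

In any partition into cliques, let $\mathcal S_a$ be the set of cliques containing a pair with first entry $a$. For $a<b$, the clique of $(a,b)$ lies in $\mathcal S_a\setminus\mathcal S_b$. The $n$ sets $\mathcal S_a$ are therefore distinct, and there are at least $\log_2n$ cliques.

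Now suppose that two inner vertices $i,j$ of a $\GIC$ have the same non-inner out-neighbors. The route from $i$ to $j$ must be a single arc, since otherwise $j$ would have a closed route. Hence a $\GIC$ with $r$ non-inner vertices is partitioned into at most $r+2^r\le2^{r+1}$ cliques. Summing over the structures in a cover gives at most $2^{\ell_{\GICC}}$ cliques. So $\ell_{\GICC}\ge\log_2\log_2n$.
\end{IEEEproof}

\subsection{Interlinked cycles can save an unbounded factor more}

The rectangles of Section~\ref{sec:construct} also produce $\GIC$s with no short cycles. No splitting or dummy receivers are used here.

\begin{theorem}\label{th:girth}
For all integers $g,m\ge2$, there is a $\GIC$ $D$ with $m^{g+1}$ inner vertices and no cycle of length at most $g$ such that
\[
\beta(D)=\ell_{\GICC}(D)\le g(g+1)m^g+1,
\]
whereas $\ell_{\MDS}(D)\ge(1-2/g)N$.
\end{theorem}

\begin{IEEEproof}
The inner vertices are the vectors $a=(a_0,\dots,a_g)\in[m]^{g+1}$. The \emph{pattern} of a pair $(a,b)$ is the vector of signs of $b_h-a_h$ for $1\le h\le g$. Put $e(a,b)=1$ if $a_0\ne b_0$, and $e(a,b)=0$ otherwise.

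For $0\le h\le g$, let $\nu_h$ consist of $h$ minus signs followed by zeros. For $1\le h\le g$, let $\pi_h$ consist of $h-1$ minus signs, a plus sign, and zeros. Define $g+1$ classes of pairs:
\begin{itemize}
\item For $1\le h\le g$, class $h$ contains the pairs with pattern $\nu_{h-1}$, $\nu_h$ or $\pi_h$ and with $e\equiv h\pmod2$.
\item Class $0$ contains the pairs whose pattern is none of the $\nu_h$ and none of the $\pi_h$.
\end{itemize}
The classes are disjoint and contain no pair $(a,a)$. Membership in class $h$ does not depend on $a_h$ or $b_h$. Fixing $a_{-h}$ therefore partitions class $h$ into at most $m^g$ rectangles.

For each nonempty rectangle $P\times Q$, add a new path on $g$ non-inner vertices, entered from all of $P$ and leading to all of $Q$. Join every pair of distinct inner vertices that is in no class by a direct arc. The result is a $\GIC$ with at most $g(g+1)m^g$ non-inner vertices. Lemma~\ref{lem:schur} and \eqref{eq:chain} give the statement on $\beta(D)$.

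A cycle through a non-inner vertex has length greater than $g$. A direct arc has one of the patterns $\pi_1,\dots,\pi_{g+1}$, where $\pi_{g+1}=\nu_g$. For $1\le h\le g$, coordinate $h$ is increased only by $\pi_h$, and is decreased exactly by the $\pi_{h'}$ with $h'>h$. So a cycle of direct arcs uses $\pi_h$ if and only if it uses a later pattern. The last pattern it uses must then be $\pi_{g+1}$, and it uses all $g+1$ patterns.

It follows that $D[T]$ has no cycle of length at most $g$, and its cliques are single vertices. A set $X$ in the definition of $\ell_{\MDS}$ therefore saves exactly its minimum out-degree $\delta$. By \cite{chvatal}, a digraph on $|X|$ vertices with minimum out-degree $\delta\ge1$ has a cycle of length at most $2|X|/(\delta+1)$. Hence $\delta\le2|X|/g$. Summing over the parts completes the proof.
\end{IEEEproof}

For fixed $g$, the code length is $O(N^{1-1/(g+1)})$. For $m=g^3$, we have $g=\Theta(\log N/\log\log N)$. The $\GICC$ scheme then saves $(1-o(1))N$ transmissions, which is $\Omega(\log N/\log\log N)$ times $N-\ell_{\MDS}(D)$.

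This ratio is within a factor $O((\log\log N)^2)$ of the largest possible for any index code. Indeed, Seymour \cite{seymour} proved that $N-\MAIS(D)$ is at most $O(\log N\log\log N)$ times the fractional cycle packing number.

Linear codes with savings close to $N$ on digraphs of large girth were already known \cite{gadouleau}. Theorem~\ref{th:girth} achieves this within a single $\GIC$, where the code is optimal. For $g=2$, Shigeta and Amano \cite{shigeta} obtained the better exponent $1/2+o(1)$ in the language of ordered biclique partitions.

\section{Conclusion}

We characterized the limiting rate of the $\GICC$ scheme on split messages in terms of tight sub-digraphs. This rate equals the MAIS bound whenever integer-linear codes approach that bound, and it never exceeds the rates of fractional partial clique cover and fractional local coloring. With dummy receivers as well, interlinked cycles approach every integer-linear rate. It remains open whether dummy receivers can always be avoided, and how many sub-packets are necessary.

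\appendices

\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Group the subsets of $[d]$ into \emph{layers} according to their elements outside $[d_0]$. Each layer is a copy of the $d_0$-dimensional cube. Choose distinct $p,p_1,\dots,p_k\in[d]\setminus[d_0]$, and divide $\mathcal F$ into pairs $\{S_h,S'_h\}$ of opposite parity.

For each $S\subseteq[d_0]$ outside $\mathcal F$, match $S$ with $S\cup\{p\}$. For $S\in\{S_h,S'_h\}$, match $S\cup\{p\}$ with $S\cup\{p,p_h\}$. This deals with the layers $\emptyset$ and $\{p\}$.

In layer $\{p,p_h\}$, two vertices of opposite parity have been used. The cube has a Hamilton cycle, given by a Gray code. Removing these two vertices from it leaves two paths, possibly empty, each with an even number of vertices. Match consecutive vertices along these paths. All other layers are untouched and can be matched along coordinate $1$.

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

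We multicast the clique sums through $H$ itself. The time expansion and the determinant argument are standard in network coding \cite{ahlswede,koetter}. We need a version with integer coefficients.

Put $n=|V|$ and $\delta=|\mathcal C|-f(V)$. If $\delta=0$, the clique cover proves the claim, so assume $\delta\ge1$. Say that $u$ \emph{sees} $C\in\mathcal C$ if $C\subseteq N^+(u)$. Every vertex sees at least $\delta$ cliques. Also, $c(C)\le f(C)=1$ for each $C\in\mathcal C$.

\emph{Step 1: A flow for each receiver.} Form a network with a node of capacity $c(u)$ for each $u\in V$, and a source node $o_C$ of capacity $1-c(C)$ for each $C\in\mathcal C$. The \emph{nodes of $C$} are $o_C$ and the members of $C$. Their total capacity is one. Add an edge from every node of $C$ to every vertex that sees $C$. The sources have total capacity $\delta$.

Fix $v\in V$, and call the nodes of the cliques seen by $v$ \emph{targets}. Let $Z$ be a set of nodes meeting every path from a source to a target, including paths with one node. We claim that $Z$ has capacity at least $\delta$.

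Let $X$ be the set of vertices from which a target is reachable by a path with no node in $Z$. Let $\mathcal Y$ be the set of cliques seen by $v$ or by a member of $X$. A node belongs to a clique of $\mathcal Y$ if and only if it is a target or has an edge into $X$. Hence all nodes of these cliques lie in $Z\cup X$, and only cliques of $\mathcal Y$ meet $X$. In particular, $Z$ has capacity at least $|\mathcal Y|-c(X)$.

If $X=\emptyset$, this is at least $\delta$. Otherwise, each member of $X$ sees at least $\delta$ cliques of $\mathcal Y$, so
\[
c(X)\le f(X)\le|\mathcal Y|-\delta.
\]
This proves the claim.

Let $q$ be a common denominator of the capacities. By the max-flow min-cut theorem, there are $q\delta$ paths from sources to targets, with repetitions allowed, that use each node at most $q$ times its capacity. They saturate every source, and each has at most $n$ edges.

\emph{Step 2: Expansion in time.} Fix $L\ge1$, and take time slots $1,\dots,L+n$. For each slot and each node of capacity $\gamma$, create $q\gamma$ \emph{symbols}. Each clique then has $T=q(L+n)$ symbols. Draw an edge $\theta'\to\theta$ if $\theta'$ is one slot earlier than $\theta$ and the network has an edge from the node of $\theta'$ to that of $\theta$. This digraph is acyclic. Call the $qL\delta$ source symbols in slots $1,\dots,L$ \emph{free}.

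For a fixed $v$, start a copy of each path from Step 1 in each of the first $L$ slots, and advance it by one node per slot. In any slot, a given path has at most one copy at a given node. The copies can therefore be assigned distinct symbols. We obtain vertex-disjoint paths from all the free symbols to a set $E_v$ of symbols in cliques seen by $v$.

\emph{Step 3: Choice of coefficients.} Give each edge an indeterminate $\alpha_{\theta'\theta}$, and impose
\begin{equation}\label{eq:network}
s_\theta=\sum_{\theta'\to\theta}\alpha_{\theta'\theta}\,s_{\theta'}
\quad\text{for every non-free }\theta.
\end{equation}
These equations express every $s_\theta$ linearly in the values of the free symbols. Let $P_v$ be the determinant of the square matrix that expresses the values on $E_v$.

By Lindstr\"om's lemma \cite{lindstrom}, $P_v$ is the signed sum, over systems of vertex-disjoint paths from the free symbols to $E_v$, of the products of their edge variables. Different systems have different edge sets, and Step 2 provides at least one system. Thus $P_v$ is a nonzero multilinear polynomial whose nonzero coefficients are $\pm1$.

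Number the indeterminates, and replace the $h$-th by $z^{2^h}$. Distinct monomials become distinct powers of $z$. Hence $P=\prod_vP_v$ becomes a polynomial with leading coefficient $\pm1$. The ring
\[
\Lambda=\mathbb Z[z]/(zP(z)-1)
\]
is then a free $\mathbb Z$-module of some finite rank $\rho\ge1$, and every $P_v$ is a unit in it. Over $\Lambda$, on the solutions of \eqref{eq:network}, every $s_\theta$ is therefore a fixed linear combination of the values on $E_v$.

\emph{Step 4: A tight sub-digraph.} For $u\in C$, index the $T$ sub-packets of $u$ by the symbols of $C$. Give them values $x_{u,\theta}\in\Lambda$, and put $s_\theta=\sum_{u\in C}x_{u,\theta}$.

Assign an \emph{owner} to each non-free symbol $\theta$ of $C$. The owner is the node of $\theta$ if that node is a vertex, and any member of $C$ otherwise. In the latter case the sum in \eqref{eq:network} is empty. Let $R$ be the set of pairs $(u,\theta)$ in which $u$ owns $\theta$, so $|R|=|\mathcal C|T-qL\delta$.

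We define a matrix $B$ over $\Lambda$ by writing each $x_{u,\theta}$ in terms of sub-packets known to $u$. Start from
\[
x_{u,\theta}=s_\theta-\sum_{u'\in C\setminus\{u\}}x_{u',\theta}.
\]
If $(u,\theta)\in R$, replace $s_\theta$ by the right side of \eqref{eq:network}. Otherwise, replace it by its expression in the values on $E_u$. In both cases, the new terms are sums over cliques seen by $u$. So $B$ is supported on the arcs of $H[T]$.

A row indexed by $R$ involves members of $R$ only from the preceding slot. The equations $x=Bx$ in the rows indexed by $R$ are exactly \eqref{eq:network}. By Step 3, they imply the equations in all other rows.

Replace each entry of $B$ by its $\rho\times\rho$ integer multiplication matrix on $\Lambda$, obtaining $B'$. The nonzero entries of $B'$ define a spanning sub-digraph $H'$ of $H[T\rho]$, in which $R\times[\rho]$ is acyclic. The matrix $\Id-B'$ fits $H'$. Its kernel is determined by the rows in $R\times[\rho]$, so its rank is at most $\rho|R|$. Thus $H'$ is tight and $\MAIS(H')=\rho|R|$. Theorem~\ref{th:char} gives
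\[
\ell^*(H)\le\frac{|R|}{T}=|\mathcal C|-\frac{L\delta}{L+n}.
\]
Letting $L\to\infty$ yields $\ell^*(H)\le|\mathcal C|-\delta=f(V)$.

\end{document}
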